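# Sufficiently Damped Loopy 2U Converges in Positive Boolean Credal Networks at All but Finitely Many Levels of Imprecision

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a convergence analysis of L2U, the loopy propagation of probability intervals in Boolean credal networks. We take any network whose separately specified intervals lie inside $(0,1)$, and widen all intervals by a common amount $\theta$. For all but finitely many $\theta$, sufficiently damped L2U converges geometrically, to a limit that does not depend on the order of updates. There is no restriction on the graph, the evidence or the strength of the dependences. For most $\theta$, the intervals also stabilize to any given accuracy in polynomially many sweeps, provided that each ancestor of the evidence has an observed descendant within bounded distance. Convergence can fail without damping, and it can fail for precise networks. We also prove that a unique fixed point of L2U gives exactly the limiting convex hull of exact inferences over covers of the network with growing girth.

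## 1 INTRODUCTION

This paper shows that imprecise probabilities give damped loopy propagation a convergence property that it lacks in Bayesian networks.

Exact inference in Boolean credal polytrees is carried out by the 2U algorithm [6], an interval version of Pearl's propagation [17]. To handle the large multiply connected networks that arise from relational models, Cozman, de Campos, Ide and Rocha [4] proposed to iterate the 2U updates on graphs with loops. They called the method L2U and left its convergence open. The method was later developed [10] and extended to non-Boolean variables [1]; see [13] for a survey. To our knowledge, no convergence theorem covers arbitrary graphs, interaction strengths and initial messages.

The precise case suggests that there should be no such theorem. When all intervals are points, L2U is loopy belief propagation (LBP), which may oscillate [16] even with damping [8]. The standard sufficient conditions for LBP on general graphs require weak interactions [11, 14, 18].

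We show that the precise case is exceptional. Suppose that all assessments lie inside $(0,1)$, and widen them by $\theta$. Then sufficiently damped L2U converges for all but finitely many $\theta$, and in particular for every small enough $\theta>0$ (Theorem 1). The reason is that a slightly wider run can keep enclosing a narrower run even when the latter is slowed down. It therefore comes to enclose all phases of an oscillation at once.

Interval dynamics are order-preserving [7], and the closest mathematical precedent is Hirsch's theorem on cooperative differential equations [9]. That theorem concerns almost every initial state of a smooth irreducible system. Here the initial state is prescribed, and the system may be nonsmooth and reducible. We also obtain a finite exceptional set and explicit time bounds. The use of time rescaling together with comparison goes back to Bénilan and Crandall [2].

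Section 2 describes the algorithm, and Section 3 proves the convergence results. Section 4 relates fixed points to exact inferences. Section 5 shows by an example that neither damping nor exceptional levels can be avoided, and Section 6 concludes.

## 2 BOOLEAN CREDAL NETWORKS AND LOOPY 2U

A *Boolean credal network* is a directed acyclic graph with an interval $[l,u]$ for the probability of $\{X=1\}$, for each node $X$ and each configuration of its parents. We allow $l=u$. A *member* is a Bayesian network obtained by choosing one value in each interval. An *exact inference* is the range of a posterior probability over all members; this is inference under the strong extension.

The network at *level* $\theta$ has the intervals $[l-\theta,u+\theta]$. We consider $0\le\theta\le\bar\theta$, where $\bar\theta>0$ is such that the intervals at level $\bar\theta$ lie inside $(0,1)$.

The evidence is fixed throughout. We substitute observed values into the tables of their children and remove the corresponding arcs, so that observed nodes are leaves. Assume that some arc remains. A node is *informed* if it is observed or has an observed descendant.

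### 2.1 MESSAGES

We write messages and posteriors as log-odds. Each arc $U\to X$ carries a message $\pi_{UX}$ and, if $X$ is informed, a message $\lambda_{XU}$. The remaining $\lambda$-messages are zero and are omitted.

Fix a table for $X$. Let $p$ be the probability of $\{X=1\}$ when the parents $U$ are independent with log-odds $\pi_{UX}$. For a given parent $U$, let $p_b$ be the same probability with $U$ set to $b$. Put $\Lambda=\sum_Y\lambda_{YX}$, summing over the children of $X$. Pearl's updates are

$$\pi_{XY}=\operatorname{logit}p+\sum_{Y'\ne Y}\lambda_{Y'X},\qquad \lambda_{XU}=g(p_1)-g(p_0). \tag{1}$$

Here $g(p)=\log(1-p+pe^\Lambda)$ if $X$ is unobserved. If $X$ is observed true or false, then $g(p)=\log p$ or $g(p)=\log(1-p)$, respectively. The posterior reported for an unobserved $X$ is $\operatorname{logit}p+\Lambda$.

In 2U each message is an interval. Its update is the range of Expression (1) as the incoming messages and the table entries vary over their intervals [6].

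Represent an interval $[a,b]$ by the two coordinates $(b,-a)$. All messages together form a vector $y\in\mathbb R^N$, and inclusion of intervals becomes the coordinatewise order $\le$. Let $\mathcal Y$ be the set of vectors that represent nonempty intervals. Let $F_\theta:\mathcal Y\to\mathcal Y$ be the 2U update at level $\theta$, and let $I_Q(y)$ be the interval reported for a node $Q$. A scalar added to a vector is added to every coordinate.

Three properties follow from the definition by ranges:

- $F_\theta(y)$ is nondecreasing in $y$ and in $\theta$.
- It is Lipschitz on bounded sets, since each coordinate is a maximum over a compact family of smooth functions.
- It is semialgebraic in $(\theta,y)$ once log-odds are replaced by odds.

Choose $\beta$ so that $[-\beta,\beta]$ contains the initial messages and the logits of all table entries at level $\bar\theta$. Let $\Delta$ be the largest number of children of a node, and put $M=\Delta(\beta+1)$. Every updated $\lambda$-message lies in $[-\beta,\beta]$, whatever its inputs. Hence $F_\theta$ preserves the convex set $\mathcal K\subset\mathcal Y$ of vectors with all $\lambda$-messages in $[-\beta,\beta]$ and all $\pi$-messages in $[-\Delta\beta,\Delta\beta]$. Every fixed point lies in $\mathcal K$.

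### 2.2 SCHEDULES AND DAMPING

A *sweep* updates every message once, singly or in batches, using the current values. The *schedule* may change the order from one sweep to the next. With *step* $h\in(0,1]$, both coordinates of a message are updated by

$$y_i\leftarrow(1-h)\,y_i+h\,F_\theta(y)_i. \tag{2}$$

The original L2U has $h=1$. Smaller steps give the usual damping, applied to log-odds.

One start is easy to analyze. If $\top$ is the largest element of $\mathcal K$, then $F_\theta^t(\top)$ decreases to the greatest fixed point $w^+$. This gives the widest intervals of any fixed point. Runs from other starts, such as the neutral one in which all messages are zero, need not be monotone in time.

## 3 CONVERGENCE OF DAMPED L2U

**Theorem 1** *Fix a network as in Section 2, its evidence and the initial messages. For all but finitely many $\theta\in[0,\bar\theta]$, there are a fixed point $w(\theta)$ of $F_\theta$ and a number $h_0(\theta)>0$ with the following property. For every step $h\le h_0(\theta)$ and every schedule, L2U at level $\theta$ converges geometrically to $w(\theta)$.*

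The time bound uses one more parameter. The *rank* of $\lambda_{XU}$ is the length of a shortest directed path from $X$ to an observed node. Every $\pi$-message has rank zero. Let $D$ be the largest rank. If the network is the grounding of a fixed nonrecursive relational model, then $D$ is bounded independently of the domain.

**Theorem 2** *Let $0<\varepsilon<1$ and $\delta=\big(\varepsilon^2/(16MN)\big)^{D+1}$. Fix the initial messages, a schedule and a step $h\le\delta/(40M)$. For all $\theta\in[0,\bar\theta]$ outside a set of measure at most $\varepsilon$, any two states reached after $400M^2N/(h\delta^2)$ or more complete sweeps differ by at most $\varepsilon$ in every coordinate.*

For bounded $D$ and $h=\delta/(40M)$, this number of sweeps is polynomial in $N$, $M$ and $1/\varepsilon$.

In the next two subsections we fix levels $\theta<\theta'$ and put

$$\eta=\theta'-\theta,\qquad \kappa_i=(\eta/8)^{1+\operatorname{rank}(i)},\qquad \delta=(\eta/8)^{D+1}.$$

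Thus $\eta<1/2$ and $\delta\le\kappa_i$ for every $i$.

### 3.1 WIDER TABLES GIVE STRICTLY WIDER MESSAGES

**Lemma 1** *Let $x\le x'$ in $\mathcal Y$. If $i$ is a $\pi$-coordinate, then $F_{\theta'}(x')_i\ge F_\theta(x)_i+4\eta$. For any coordinate $i$, if $x'_j\ge x_j+\kappa_j$ for all $j$ of smaller rank, then*

$$F_{\theta'}(x')_i\ge F_\theta(x)_i+2\kappa_i.$$

*Proof.* We treat upper endpoints, as lower endpoints are symmetric. Take inputs and a table that attain $F_\theta(x)_i$.

For a $\pi$-message, add $\eta$ to every table entry. The derivative of the logit is at least $4$, so the gain is at least $4\eta\ge2\kappa_i$.

For $\lambda_{XU}$, we can move $p_1$ by $\eta$ in either direction without changing $p_0$. If $X$ is observed, then $|g'|\ge1$, and the gain is at least $\eta\ge2\kappa_i$.

Otherwise the rank is some $r\ge1$, and $X$ receives a $\lambda$-message of rank $r-1$. We may therefore move $\Lambda$ by up to $k=(\eta/8)^r$ in either direction. For fixed $p_0$ and $p_1$, the message is monotone in $\Lambda$. So if $|\Lambda|<k/2$, we can move $\Lambda$ to one of $\pm k/2$ without decreasing the message. Once $|\Lambda|\ge k/2$, we have for every $p$

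$$|g'(p)|=\left|\int_0^\Lambda\frac{e^s\,ds}{(1-p+pe^s)^2}\right|\ge\int_0^{k/2}e^{-s}\,ds\ge\frac k4 .$$

Moving $p_1$ now gains at least $\eta k/4=2\kappa_i$. QED

### 3.2 A WIDER RUN ENCLOSES THE FUTURE OF A NARROWER RUN

Place the state after $t$ sweeps at time $\tau=ht$, and interpolate linearly. The resulting *trajectory* stays in $\mathcal K$ and moves with speed at most $2M$ in each coordinate. Put $\omega=2Mh$. For almost every $\t\!$ime $\tau$ and each $i$, there is a state $\hat y\in\mathcal Y$ such that

$$\dot y_i=F_\theta(\hat y)_i-\hat y_i,\qquad \|\hat y-y(\tau)\|_\infty\le\omega. \tag{3}$$

We also allow $h=0$. The trajectory is then the solution of $\dot y=F_\theta(y)-y$, and satisfies (3) with $\omega=0$. By Gronwall's inequality, trajectories converge to this solution as $h\to0$, uniformly over schedules and on bounded time intervals.

**Lemma 2** *Let $y$ and $y'$ be trajectories at levels $\theta$ and $\theta'$, with the same start, schedule and step $h\le\delta/(40M)$. Put $T=400M^2N/\delta^2$. Then $y(\sigma)\le y'(\tau)$ for all $\sigma,\tau\ge T$.*

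*Proof.* Note that $\omega\le\delta/20$. Write $G(x)=F_\theta(x+\omega)$. Say that $x\in\mathcal Y$ is *enclosed at time $\tau$* if $y'(\tau)\ge x+\kappa+\delta/4$. Coordinatewise maxima of points enclosed at the same time are also enclosed. We construct a point that is enclosed forever and that $y$ cannot pass.

*Step 1: separation.* Monotonicity gives $y\le y'$ at all times; for $h=0$ this follows by taking limits. Suppose that from some time on, $y'_j-y_j\ge\kappa_j$ for all $j$ of rank smaller than that of $i$. By Lemma 1, each later update moves $y'_i-y_i$ toward a value of at least $2\kappa_i$. After four more time units, this difference stays above $2\kappa_i(1-e^{-3})>1.9\kappa_i$. By induction on the rank, $y(\tau_0)$ is enclosed at time $\tau_0=4(D+1)$.

*Step 2: tracking.* Call a Lipschitz path $x(\tau)$ in $\mathcal Y$ *admissible* if, almost everywhere,

$$\dot x\le G(x)-x+\delta/2 .$$

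We claim that an admissible path that starts enclosed stays enclosed. Let $d=y'-x-\kappa$. As long as $d\ge2\omega$, the states $\hat y$ in (3) for $y'$ are at least $x+\omega+\kappa$. Lemma 1 then gives $\dot y'\ge G(x)+2\kappa-y'-\omega$, so

$$\dot d\ge-d+\kappa-\omega-\delta/2\ge-d+\delta/4 .$$

Hence $d$ cannot fall below $\delta/4$. Since $\delta/4>2\omega$, the condition $d\ge2\omega$ never fails.

*Step 3: slowing down.* By (3),

$$\dot y\le G(y)-y+\omega. \tag{4}$$

Let $\gamma=\delta/(8M)$. For $c\in[1-\gamma,1]$, consider the path $y(\tau_0+c(\tau-\tau_0))$. The change of speed adds at most $2M\gamma=\delta/4$ to the right side of (4), so this path is admissible.

Put $W=\lceil40MN/\delta\rceil$ and $\tau_1=\tau_0+W/\gamma$. Varying $c$, we find that *all* the states $y(\sigma)$ with $\sigma\in[\tau_1-W,\tau_1]$ are enclosed at the single time $\tau_1$.

*Step 4: a hull that almost does not shrink.* Let $z^j$ be the coordinatewise maximum of $y$ over $[\tau_1-j,\tau_1]$, for $j=0,\dots,W$. These vectors increase with $j$, and the total increase over all coordinates is at most $2MN$. So some $j<W$ satisfies $z^{j+1}\le z^j+\delta/20$. Put $z=z^{j+1}$. This point is enclosed at time $\tau_1$.

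Fix $i$ and let $A=G(z)_i+\omega$. By (4), $\dot y_i\le A-y_i$ on $[\tau_1-j-1,\tau_1]$. If $A<z_i$, it follows that $y_i\le A+(z_i-A)/e$ on $[\tau_1-j,\tau_1]$. The maximum of $y_i$ on that interval is at least $z_i-\delta/20$, so $z_i-A\le\delta/10$. Therefore $G(z)\ge z-\delta/4$.

*Step 5: reaching a barrier.* Start a path $x$ at $z$ at time $\tau_1$. While some coordinate has $G(x)_i>x_i$, raise one such coordinate by $\delta/4$, at constant speed over one time unit. When there is none, keep $x$ constant.

By monotonicity, the inequality $G(x)\ge x-\delta/4$ is preserved. As $\dot x\le\delta/4$, the path is admissible.

The $\lambda$-coordinates of $x$ never exceed $\beta+\delta/4$, so $G(x)\le M$ throughout. Each coordinate is thus raised at most $8M/\delta+1$ times. The path comes to rest at a point $x^*\ge z$ with $G(x^*)\le x^*$, no later than

$$\tau_0+W/\gamma+N(8M/\delta+1)\le T .$$

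By Step 2, $y'(\tau)\ge x^*$ for all $\tau\ge T$.

Finally, $F_\theta(x^*)\le G(x^*)\le x^*$, so updates at level $\theta$ preserve the set $\{y\le x^*\}$. The trajectory $y$ lies in this set throughout $[\tau_1-1,\tau_1]$, and so it remains there afterwards. QED

This lemma uses only monotonicity, boundedness and Lemma 1.

### 3.3 PROOFS OF THE THEOREMS

*Proof of Theorem 2.* Take $\eta=\varepsilon^2/(2MN)$, so that $\delta$ has the value in the statement. If $\eta\ge\bar\theta$, then $\bar\theta\le\varepsilon$ and there is nothing to prove.

Let $a(\theta)$ and $b(\theta)$ be the coordinatewise infimum and supremum of the trajectory at level $\theta$ over times $\tau\ge T$. Both are nondecreasing in $\theta$ and bounded by $M$ in absolute value. Lemma 2 gives $b(\theta)\le a(\theta+\eta)$, so

$$\int_0^{\bar\theta}(b_i-a_i)\,d\theta\le M\eta+\int_\eta^{\bar\theta}a_i\,d\theta-\int_0^{\bar\theta}a_i\,d\theta\le2M\eta .$$

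Sum over $i$ and apply Markov's inequality. The set where some $b_i-a_i$ exceeds $\varepsilon$ has measure at most $2MN\eta/\varepsilon=\varepsilon$. QED

*Proof of Theorem 1.* We first study the case $h=0$, and then return to positive steps.

*Step 1: the limit.* Let $a(\theta)$ and $b(\theta)$ now be the coordinatewise lower and upper limits of the solution of $\dot y=F_\theta(y)-y$. By Lemma 2, $a(\theta)\le b(\theta)\le a(\theta')$ whenever $\theta<\theta'$.

Let $w(\theta)$ be the right limit of $a$ at $\theta$. The function $w$ is nondecreasing and right-continuous. At each of its continuity points in $(0,\bar\theta)$, we have $a=b=w$. There the solution converges to $w(\theta)$, which must be a fixed point of $F_\theta$. Continuity points are dense and $F$ is continuous, so $w(\theta)$ is a fixed point for every $\theta<\bar\theta$.

Lemma 1 and induction on the rank show that $w$ is strictly increasing in every coordinate. In particular, $w(\theta)$ is interior to $\mathcal Y$ when $\theta>0$.

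*Step 2: differentiability implies contraction.* Suppose that $w$ has a derivative $v\ge0$ at $\theta\in(0,\bar\theta)$. Write $w=w(\theta)$, and let $\chi$ be the indicator vector of the $\pi$-coordinates. Lemma 1 gives $v\ge4\chi$. It also gives, for small $t>0$,

$$F_\theta(w(\theta+t))\le w(\theta+t)-4t\chi,\qquad F_\theta(w(\theta-t))\ge w(\theta-t)+4t\chi .$$

Let $L\ge1$ be a Lipschitz constant for $F_\theta$ near $w$ in the maximum norm. Replacing $w(\theta\pm t)$ by $w\pm tv$ changes these inequalities only by $o(t)$.

Number the nodes with positive integers so that children precede parents. Define a vector $s$ that is zero on $\pi$-coordinates and equals $(2L)^k$ on the $\lambda$-messages sent by node $k$. Choose $\zeta>0$ with $L\zeta\|s\|_\infty\le1$, and put $\bar v=v+\zeta s$. All coordinates of $\bar v$ are positive.

A $\lambda$-message depends only on $\pi$-messages and on $\lambda$-messages sent by earlier nodes. Therefore

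$$F_\theta(w+t\bar v)_i\le w_i+o(t)+\begin{cases}t\,(v_i-3)&\text{for $\pi$-coordinates},\\ t\,(v_i+\zeta s_i/2)&\text{for $\lambda$-coordinates}.\end{cases}$$

The symmetric bounds hold for $w-t\bar v$. So there is $c>0$ such that, for all small $t$, $F_\theta$ maps the box $[w-t\bar v,w+t\bar v]$ into the box with $t$ replaced by $(1-c)t$.

Thus $w$ is an isolated fixed point. Moreover, near $w$ every sweep multiplies the distance $\max_i|y_i-w_i|/\bar v_i$ by at most $1-ch$, whatever the step and the order of updates.

*Step 3: finitely many exceptions.* Consider the pairs $(\theta,y)$ such that $y$ is an isolated fixed point of $F_\theta$. In odds coordinates this is a semialgebraic set with finite fibers over $\theta$. By cylindrical decomposition [3], we can remove finitely many levels so that two things hold on each remaining open interval:

- The set consists of the disjoint graphs of finitely many differentiable functions $f_1,\dots,f_k$.
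- Each coordinate of each difference $f_j-f_{j'}$ has constant sign, possibly zero.

The monotone function $w$ is differentiable almost everywhere. By Step 2 and right-continuity, $w(\theta)$ is one of the $f_j(\theta)$ at every point of such an interval.

The graphs are locally separated and $w$ has one-sided limits. Hence $w$ follows one graph at a time, with isolated jumps. Each jump goes strictly upward in the fixed partial order of the $f_j$, so there are fewer than $k$ jumps. It follows that $w$ is differentiable outside a finite set.

*Step 4: positive steps.* Take $\theta\in(0,\bar\theta)$ outside this set. At some finite time, the solution for $h=0$ is interior to a box on which Step 2 applies. For all small enough $h$ and all schedules, the damped run enters the same box. From then on it converges geometrically to $w(\theta)$. QED

## 4 FIXED POINTS AND EXACT INFERENCES

We now ask what the limit says about exact inferences.

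A *cover* of a network is a finite network, with a map to the original one that is bijective on the parents and on the children of every node. Intervals and evidence are copied, and a member of the cover may choose different tables at different copies. Parallel message passing from copied initial messages cannot distinguish a network from its covers. Covers and computation trees are standard tools in the study of LBP [19, 20]. Every network has covers of arbitrarily large *girth*, the length of a shortest undirected cycle.

Fix a level $\theta$ and an unobserved node $Q$. Let $H_Q^n$ be the closed convex hull of all exact inferences, in log-odds, at copies of $Q$ in covers of girth at least $n$. Put $H_Q=\bigcap_nH_Q^n$.

**Theorem 3** *There is a fixed point $w^-$ of $F_\theta$ such that $I_Q(w^-)\subseteq H_Q\subseteq I_Q(w^+)$ for every unobserved $Q$. If $F_\theta$ has only one fixed point $w$, then $H_Q=I_Q(w)$.*

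So a method that gives the same answer on all covers, and a valid outer bound on those of large girth, must report at least the interval of some L2U fixed point. The second inclusion follows the familiar argument with vacuous boundary messages [5, 15]. The first requires building covers.

*Proof. Second inclusion.* Fix $t$, and take a member of a cover of sufficiently large girth. Delete the uninformed nodes that are neither the given copy of $Q$ nor its ancestors.

Consider a ball around this copy, with radius larger than both $t$ and the length of every directed path. The ball is a polytree, and each outside node has at most one neighbor in it. Condition on all outside variables. Each outside child then acts as an observed leaf.

Pearl's propagation is exact on the resulting polytree, and its messages obey the bounds that define $\mathcal K$. By induction toward the center, the conditional posterior lies in $I_Q(F_\theta^t(\top))$. The posterior itself is a mixture of these conditional posteriors, so it lies in the same interval. Now let $t\to\infty$.

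*First inclusion.* Fix $n$, and fix a member $C$ of a cover of girth at least $n$. For each arc $U\to X$ of the original network, cut one of its copies in $C$. Let $K(a,b)$ be the probability of the evidence together with $\{U=b\}$, when the table of $X$ reads an external value $a$ in place of $U$.

The $2\times2$ matrix $K$ is positive. By the Perron–Frobenius theorem, its normalized powers converge to a positive product $r(a)\,l(b)$. Define the *boundary messages* of the arc as

$$\lambda_{XU}=\log\frac{r(1)}{r(0)},\qquad \pi_{UX}=\log\frac{l(1)}{l(0)} .$$

If $X$ is uninformed, then $K$ does not depend on $a$ and the first value is zero, as it should be.

Call a message value *realizable* if it is obtained from boundary messages by a finite tree of updates (1), with any allowed table at each update. Let $x\in\mathcal Y$ represent the closed convex hulls of the realizable values. These are bounded, by the bounds of Section 2.1.

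Each update is monotone in each input message separately, so its extremes are attained at endpoints. Hence $F_\theta(x)\le x$. The iterates $F_\theta^t(x)$ then decrease to a fixed point $w^n\le x$. Also, the endpoints of $I_Q(x)$ are limits of posteriors computed at $Q$ from realizable inputs. It remains to show that each such posterior lies in $H_Q^n$.

Its computation defines a finite polytree of copies of nodes, in which some arcs are missing and are replaced by boundary messages. Add isolated copies until all original nodes have equally many copies. For each arc $U\to X$, the number of copies of $U$ that lack this arc now equals the number of copies of $X$ that lack it. Match them. Join each matched pair through a chain of $\ell$ cut copies of $C$, in which each copy of $U$ feeds the next copy of $X$.

The result is a member of a cover. Every undirected cycle either lies within one copy of $C$ or traverses a whole chain, so the girth is at least $n$ when $\ell\ge n$.

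Summing out a chain leaves the factor $K^\ell(a,b)$ between its two ends. As $\ell\to\infty$, this factor becomes proportional to $r(a)\,l(b)$. The two ends then decouple, and they receive exactly the boundary messages. The posterior at $Q$ converges to the exact posterior in the polytree, which is the given value.

We have shown that $I_Q(w^n)\subseteq H_Q^n$. The sets $H_Q^n$ decrease with $n$, so any limit point $w^-$ of the $w^n$ has the required property. QED

A convergent run need not produce narrow intervals. Suppose that the network is precise at level zero. For an LBP fixed point $m$, let $\rho(m)$ be the spectral radius of $|J|$, the entrywise absolute value of the Jacobian of (1) at $m$. Radii of this kind appear in convergence conditions for LBP [12, 14]. Here the value one is the threshold for the effect of small imprecision.

**Theorem 4** *Let the network be precise at level zero. If $\rho(m)<1$, then $F_\theta$ has a fixed point within $O(\theta)$ of $m$ for all small $\theta$. If every LBP fixed point has $\rho>1$, then there is $c>0$ such that, for every $\theta\in(0,\bar\theta]$, some $H_Q$ has width at least $c$.*

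*Proof.* If $\rho(m)<1$, choose a positive vector $v$ with $|J|v<v$. For a large constant $B$ and small $\theta$, the intervals $m\pm B\theta v$ are mapped into themselves by $F_\theta$. Their iterates decrease to a fixed point.

For the second claim, suppose that no such $c$ exists. Theorem 3 gives fixed points at levels $\theta_n>0$ whose posterior intervals have widths tending to zero. At a fixed point, the posterior interval of $U$ is the sum of the intervals for $\pi_{UX}$ and $\lambda_{XU}$. So the vectors $d_n$ of message widths also tend to zero.

Apply Lemma 1 with levels $0$ and $\theta_n$, taking the midpoints of the intervals as $x$. Induction on the rank shows that $d_n$ is positive, and that each $\pi$-message has width at least $8\theta_n$. Hence $\theta_n\to0$, and a subsequence of the fixed points converges to an LBP fixed point $m$.

Now vary each input with a nonzero derivative at $m$ over its interval, in the direction given by the sign of that derivative. This gives $d_n\ge(1-o(1))\,|J|\,d_n$. Since $d_n$ is positive, $\rho(m)\le1$, a contradiction. QED

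## 5 EXAMPLE: CONFLICTING WITNESSES

A hypothesis $A$ has probability $3/4$. It has twenty pairs of children $X_j,Y_j$, each of which agrees with $A$ with probability $3/4$. Each pair has a common child $O_j$, which is true with probability $3/4$ if $X_j\ne Y_j$ and with probability $1/4$ otherwise. All the $O_j$ are observed to be true.

Start from neutral messages. In each sweep update the messages sent by $A$, then those sent by the $X_j$ and $Y_j$, and then those sent by the $O_j$.

**Theorem 5** *In this network, undamped L2U fails to converge for every sufficiently small $\theta\ge0$. At $\theta=0$, damped L2U fails to converge for every sufficiently small $h>0$.*

*Proof.* By symmetry there are only four messages: $z_1=\pi_{AX}$, $z_2=\pi_{XO}$, $z_3=\lambda_{OX}$ and $z_4=\lambda_{XA}$. Define $\varphi$ by $\tanh(\varphi(z)/2)=\frac12\tanh(z/2)$. At level zero the updates are

$$z_1\leftarrow\log3+39z_4,\quad z_2\leftarrow\varphi(z_1),\quad z_3\leftarrow-\varphi(z_2),\quad z_4\leftarrow\varphi(z_3).$$

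Write $\varphi^3$ for the threefold composition. Then $\varphi^3(1)>0.11$.

*No damping.* Let $\theta$ be small. By continuity, if the interval for $z_1$ lies in $[1,\infty)$, then one sweep later the interval for $z_4$ lies in $(-\infty,-0.1]$. After one more sweep, the interval for $z_1$ lies in $(-\infty,-1]$. The same holds with all signs reversed. The first sweep puts $z_1$ in $[1,\infty)$, so it oscillates forever.

*No imprecision.* The four updates have a unique fixed point $z^*$, given by $z_1^*+39\varphi^3(z_1^*)=\log3$. We have $0<z_1^*<0.2$, and there the derivative of $39\varphi^3$ exceeds $4.8$. A convergent run would have to converge to $z^*$.

Let $\xi=z-z^*$. After a positive rescaling of its coordinates, the linearized update is $cS$, where $c^4>4.8$ and $S\xi=(\xi_4,\xi_1,-\xi_2,\xi_3)$. The matrix $S$ is orthogonal. It rotates one plane by $\pi/4$ and the orthogonal plane by $3\pi/4$. Let $P$ be the projection onto the first plane.

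Consider the four terms $t_k=\xi_k(S\xi)_k$, with indices modulo four. Initially exactly one is negative. We claim that at most one is ever negative.

An update moves $\xi_k$ toward a positive multiple of $(S\xi)_k$. It can create a negative term only by giving $\xi_k$ a new nonzero sign, and then $t_k>0$. If two terms were negative afterwards, all four coordinates would be nonzero. The product of the terms would then be negative, so three terms would be negative. But $t_{k+2}$ and $t_{k+3}$ are unchanged by the update, and at most one of them is negative. This proves the claim.

Consequently

$$\frac{\|P\xi\|^2-\|\xi-P\xi\|^2}{\sqrt2}=\sum_kt_k\ge-\frac{\|\xi\|^2}{2},$$

which gives $\|P\xi\|\ge\|\xi\|/3$. For $h<1$, no update sends a nonzero $\xi$ to zero.

Near zero, a sweep maps $\xi$ to $\xi+h(cS-I)\xi+O(h^2\|\xi\|+h\|\xi\|^2)$. Since $c\cos(\pi/4)>1$, it strictly increases $\|P\xi\|$ whenever $h$ and $\|\xi\|$ are small. So $\xi$ cannot converge to zero. QED

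By Theorem 1, this same network yields convergence for every small enough positive $\theta$, once the step is small enough for that $\theta$.

## 8 CONCLUSION

The results fall into two groups.

First, we have answered the convergence question raised in [4], for networks with intervals inside $(0,1)$. The original algorithm can oscillate over a whole range of imprecision levels. With enough damping it converges at all but finitely many levels, on any graph and from any finite initial messages. When the rank $D$ is bounded, it stabilizes to a given accuracy in polynomial time at most levels.

Second, we have related its fixed points to exact inference. The limiting hull of exact inferences over covers of growing girth lies between the intervals of two fixed points, and is determined exactly when the fixed point is unique. For precise networks, a spectral radius governs whether a small widening can leave those intervals narrow.

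Some limitations remain. Theorem 1 gives no explicit value for $h_0(\theta)$, and the bound in Theorem 2 grows exponentially with $D$. Deterministic tables are excluded. Theorems 3 and 4 concern covers, and do not bound the error of L2U on a given network with short cycles.
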